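# The Price of Threshold Triggering in Tracking Control of Constrained Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many triggers are needed to track a reference with accuracy $\varepsilon$ in an $n$th-order pure-feedback system with full-state constraints. The control law is continuous in time, the threshold is a function of the held input that does not depend on $\varepsilon$, and the reference is strictly feasible and requires a nonconstant input. Unrestricted updates need order $\varepsilon^{-1/(n+1)}$ triggers. We prove that every piecewise Lipschitz threshold loses a further factor $(\ln\ln(1/\varepsilon))^{1/(n+1)}$, for all $\varepsilon=2^{-j}$ with $j$ outside a set of density zero. We also construct a smooth threshold that loses no more. With rational parameters, the relative threshold loses a factor $\ln(1/\varepsilon)$, and every piecewise affine threshold loses at least $(\ln(1/\varepsilon))^{1/(n+1)}$. Under two explicit parameter conditions, the switched threshold attains this last bound in its fixed-threshold region. The lower bounds hold even for a known plant. The matching controllers use only bounds on the plant and exact output samples. From a fixed neighborhood of the reference, they settle within a time independent of $\varepsilon$.

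## I. Introduction

Event-triggered control saves communication by updating the actuator only when the computed control differs enough from the held one. Xing et al. [2] developed fixed, relative and switched thresholds for uncertain nonlinear systems. Gong et al. [1] combined these rules and a self-triggered rule with fixed-time control under full-state constraints, and compared the four by simulation. Their four runs have different tracking errors. This leaves open which rule is cheapest at equal accuracy, and how much a better threshold could save.

The relation between accuracy and update rate is well understood when the transmitted value is unrestricted. A sampling step $\tau$ gives accuracy $\tau^r$ in a sliding mode of order $r$ [3]. Zapf et al. [4] proved that third-order accuracy is optimal for a periodically sampled double integrator with a Lipschitz disturbance. The exponent $n+1$ is also classical in spline approximation [5]. For a fixed threshold, Schaa and Berger [6] obtained prescribed tracking accuracy and a positive dwell time for unknown first-order plants. These works do not bound the cost of threshold triggering over all control laws and all thresholds.

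That cost arises because a continuous signal meets its threshold exactly, so each input value has only two possible successors. The resulting reachable sets resemble those of quantized control systems [7] and of expansions in noninteger bases [8]. Our constructions use the backward-expansion idea behind such expansions, and the storage of digits by affine maps [9].

Table I gives the results, with $L=\ln(1/\varepsilon)$. Its first and last rows have the familiar exponents and are included for comparison.

**Table I.** Optimal trigger counts on a fixed time window where the ideal input $g^*$ is nonconstant, under Assumptions 1 and 2. Here $G$ is the switching level.

| Rule | Order of the count |
|---|---|
| Fixed threshold | $\varepsilon^{-1/n}$ |
| Relative threshold; switched threshold with $\min\lvert g^*\rvert<G$ | $L\,\varepsilon^{-1/(n+1)}$ |
| Switched threshold with $\min\lvert g^*\rvert>G$ | $(L/\varepsilon)^{1/(n+1)}$ |
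| Best piecewise Lipschitz threshold (lower bound at a density-one set of dyadic $\varepsilon$) | $((\ln L)/\varepsilon)^{1/(n+1)}$ |
| Self-triggered or unrestricted updates | $\varepsilon^{-1/(n+1)}$ |

The contributions are the following.

- We prove a doubly logarithmic lower bound for all piecewise Lipschitz thresholds, and construct a smooth threshold that attains it.
- We find the exact orders of the relative and switched strategies. In its fixed-threshold region, the switched strategy beats both of its constituents by unbounded factors, and no rational piecewise affine threshold has a better order.
- One controller attains all these orders for an unknown plant, from initial errors in a fixed neighborhood of zero, while respecting the constraints.

Section II sets up the problem. Section III builds the controller and proves the bounds. Section IV works through an example, and Section V concludes. Three lemmas are proved in the Appendix.

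## II. Problem Formulation and Preliminaries

### A. System Model

Consider

$$
\dot x_i=h_i(x_1,\dots,x_{i+1})\quad(i<n),\qquad \dot x_n=g+h_n(x),\qquad y=x_1, \tag{1}
$$

with the constraint $x\in X=\prod_i(-\rho_{i1},\rho_{i2})$.

**Assumption 1.** The $h_i$ are smooth on the closure of $X$, and $\partial h_i/\partial x_{i+1}\ne0$ there for $i<n$. The reference $x_r$ is the output of a trajectory $x^*$ of (1) that stays in a compact subset of $X$. Its input $g^*$ is $C^1$, with $g^*$ and $\dot g^*$ bounded.

Let $e=y-x_r$ and $E=(e,\dot e,\dots,e^{(n-1)})$. We use maximum norms. Differentiation gives $y^{(i-1)}=\Psi_i(x_1,\dots,x_i)$, where

$$\partial\Psi_i/\partial x_i=\prod_{j<i}\partial h_j/\partial x_{j+1}$$

is bounded away from zero. Induction on $i$ therefore bounds $|x-x^*|$ by a multiple of $|E|$. With $b=\partial\Psi_n/\partial x_n$, one more differentiation gives

$$
e^{(n)}=b(x)(g-g^*)+R. \tag{2}
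$$

There is a constant $K\ge1$ such that, while $x\in X$,

$$
\begin{gathered}
|R|,\ |x-x^*|\le K|E|,\qquad K^{-1}\le|b|\le K,\qquad |g^*|,\ |\dot g^*|\le K,\\
|b(x(t))-b(x^*(t'))|\le K(|E(t)|+|t-t'|),\qquad \operatorname{dist}(x^*,\partial X)\ge K^{-1}.
\end{gathered} \tag{3}
$$

Our controllers know $n$ and $K$, but not $h_i$, $x^*$ or $g^*$. Throughout, $c$ and $C$ are positive constants independent of $\varepsilon$.

### B. Triggering Rules

The control law produces a continuous signal $d(t)$, and $g(t)=d(t_j)$ on $[t_j,t_{j+1})$. A *threshold* is a function $\sigma:\mathbb R\to\mathbb R$ with $\inf\sigma>0$. It defines

$$t_{j+1}=\inf\{t>t_j:\ |d(t)-g(t_j)|\ge\sigma(g(t_j))\}.$$

Continuity of $d$ implies

$$
g(t_{j+1})=g(t_j)\pm\sigma(g(t_j)). \tag{4}
$$

We call a value of $g$ a *level*, a sequence of levels obeying (4) a *path*, and an interval between triggers a *hold*. Any path can be played at any increasing times chosen in advance: keep $d=g$ until shortly before each trigger, then move $d$ linearly to the next level. The number of triggers in an interval $J$ is denoted by $N(J)$.

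The thresholds of [1], [2] are:

- fixed: $\sigma=\vartheta$;
- relative: $\sigma(g)=\theta|g|+\vartheta_1$;
- switched: $\sigma(g)=\theta|g|+\vartheta_1$ for $|g|<G$, and $\sigma(g)=\vartheta$ otherwise.

The self-triggered rule of [1], with a parameter $\pi_0>0$, is

$$
t_{j+1}=t_j+\frac{\theta|g(t_j)|+\vartheta_1}{\max\{|\dot d(t_j)|,\pi_0\}}. \tag{5}
$$

The law $d$ may depend on $\varepsilon$, but the triggering rule may not. "Piecewise" always refers to a partition of $\mathbb R$ into finitely many intervals.

**Assumption 2.** The parameters $\theta\in(0,1)$ and $\vartheta,\vartheta_1>0$ are rational. For the switched threshold,

$$
G>G_0:=\frac{(3-\theta)\vartheta_1}{(1-\theta)^2},\qquad \vartheta\le\theta G+\vartheta_1 .
$$

The trigger parameters simulated in [1] satisfy this assumption. If $\theta=p/q$ in lowest terms, then $q\ge2$ is coprime to $q\pm p$. Hence

$$
(1+\theta)^i(1-\theta)^j\ne1\quad\text{for integers } i,j\ge0 \text{ with } i+j\ge1. \tag{6}
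$$

**Lemma 1.** Let $I$ be a compact interval on which $|\dot g^*|\ge c_1>0$. Suppose that $x\in X$, $|e|\le\varepsilon$ and $g\equiv v$ on a subinterval $H\subset I$ of length $\ell>0$. Then

$$\sup_H|v-g^*|\le C\varepsilon\ell^{-n},\qquad \ell\le C_1\varepsilon^{1/(n+1)},$$

with constants independent of $v$ and $H$.

**Lemma 2.** Consider the relative or switched threshold under Assumption 2, and let $u,v$ range over a bounded set. For $0<\eta\le1/2$, some path of length at most $C\ln(1/\eta)$ leads from $u$ to within $\eta$ of $v$. All its levels lie in $[-C,C]$.

## III. Controller Trigger Program

### A. Controller Design

The controller holds a level slightly to one side of $g^*$ and corrects the error with short pulses toward the other side. It changes this level only when $g^*$ has drifted.

Set $W_0=\max\{K,\vartheta\}$ for the fixed threshold and $W_0=K$ otherwise. Let $\nu>0$ be a small constant. A *cycle* starting at time $t_c$ has a nominal level $v$, a sign $\varsigma=\pm1$, a tolerance $W\le W_0$ and a time scale $\tau\le\nu W$. Its entry conditions are

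$$
|e^{(i)}(t_c)|\le W\tau^{n-i}\ \ (0\le i<n),\qquad |g^*(t_c)-v-4\varsigma W|\le3W,\qquad |g(t_c)-v|\le\tau. \tag{7}
$$

Use the scaled variables $s=(t-t_c)/\tau$ and $U=\varsigma(g-v)/W$. A *pulse of area* $p>0$ has three parts: a path to a level with $U\ge1/\nu$, a hold of scaled duration $p/U$, and a path back to within $\tau$ of $v$. Every path is played within scaled time $\nu$, and so quickly that $\int|U|\,ds\le\nu$ over it.

**Lemma 3.** There are $S,C_0,\nu_0>0$, depending only on $n,K,W_0$, with the following property. If $\nu\le\nu_0$ and (7) holds, a cycle of duration $(3+S)\tau$, with $n+1$ pulses and $2n+2$ samples of $e$, achieves:

1. $x\in X$ and $|e|\le C_0W\tau^n$ throughout the cycle;
2. $|e^{(i)}|\le2^{-n-1}W\tau^{n-i}$ at its end, for $0\le i<n$;
3. an estimate $\hat g$, available before $s=3$, with $|\hat g-g^*|\le W/8$ throughout the cycle.

These conclusions remain true if one more path is played at the very end of the cycle.

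Fix such a $\nu$, with $\tau_0:=\nu W_0\le1$. Choose final parameters satisfying

$$W_\varepsilon\le W_0,\qquad \tau_\varepsilon\le\nu W_\varepsilon,\qquad C_0W_\varepsilon\tau_\varepsilon^n=\varepsilon.$$

Cycle $m=0,1,\dots$ uses

$$
W_m=\max\{2^{-m}W_0,W_\varepsilon\},\qquad \tau_m=\max\{2^{-m}\tau_0,\tau_\varepsilon\}.
$$

Initially $\varsigma=1$ and $g(0)=v=-4W_0$. Then (7) holds whenever $|E(0)|\le r_0:=W_0\tau_0^n$.

The controller *retunes* at the end of a cycle if $(W,\tau)$ is about to change, or if $|\hat g-v-4\varsigma W|>2W$. Let $W'\ge W/2$ be the next tolerance. To retune, it sets $\varsigma'=\operatorname{sign}\hat g$, with $\operatorname{sign}0=1$, and plays a path to within $W'$ of $\hat g-4\varsigma'W'$. The level reached becomes the new $v$. The distance from the old level to this target is $O(W')$.

This procedure preserves (7). The first condition follows from Lemma 3, and the third holds by construction. The left side of the second is at most $5W'/4$ after a retuning, and at most $17W/8$ otherwise.

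The final parameters are in use by time

$$T_{\max}=2(3+S)\tau_0.$$

With these parameters, a retuning requires $|g^*-v-4\varsigma W_\varepsilon|>15W_\varepsilon/8$. Successive retunings are therefore at least $5W_\varepsilon/(8K)$ apart. If a pulse costs at most $A$ triggers and a retuning at most $B$, then on each fixed compact interval $J\subset[T_{\max},\infty)$,

$$
N(J)=O\big(A/\tau_\varepsilon+B/W_\varepsilon\big). \tag{8}
$$

For the choice $W_\varepsilon=\kappa\tau_\varepsilon$ with $\kappa\ge1/\nu$, this reads

$$
N(J)=O\Big((A+B/\kappa)\,(\kappa/\varepsilon)^{1/(n+1)}\Big). \tag{9}
$$

### B. Multi-Threshold Event-Triggered Strategies

It remains to supply the paths. In each case $\varepsilon$ is sufficiently small.

***Case 1: Fixed-threshold strategy.*** A pulse takes a bounded number of steps in direction $\varsigma$ and retraces them. Set $W_\varepsilon=W_0\ge\vartheta$, so that a retuning also takes boundedly many steps. Then (8) gives $N(J)=O(\varepsilon^{-1/n})$.

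***Case 2: Relative-threshold strategy.*** A pulse steps in direction $\varsigma$ until $U\ge1/\nu$, which takes boundedly many steps. Lemma 2 provides the return path and the retuning path. With $\kappa=1/\nu$ we have $A,B=O(L)$, and hence $N(J)=O(L\varepsilon^{-1/(n+1)})$.

***Case 3: Switched-threshold strategy.*** Case 2 applies without change on every window. For a better bound when $|g^*|>G$ on $J$, take $\kappa=L$. Return from a pulse by the opposite steps whenever they restore the starting level exactly, and by Lemma 2 otherwise.

In the cycles meeting $J$, the level held between pulses has modulus greater than $G$. It has sign $\varsigma$, because $|\hat g-v|\le5W_\varepsilon$ at the last retuning. A pulse is therefore one outward step of size $\vartheta$ and one step back. Thus $A=2$ and $B=O(L)$, which gives $N(J)=O((L/\varepsilon)^{1/(n+1)})$.

***Case 4: Self-triggered strategy.*** Restriction (4) is absent, so each path is replaced by a single jump. Add triggers that repeat the current level at the sampling instants, at $s=3$ and at the ends of cycles. Each level $v_j$ and the length of its hold are then known before the hold begins.

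Decrease $\nu$ so that all holds are shorter than $\vartheta_1/\pi_0$. Hermite interpolation gives a causal $C^1$ signal with

$$d(t_j)=v_j,\qquad \dot d(t_j)=\frac{\theta|v_j|+\vartheta_1}{t_{j+1}-t_j}.$$

Rule (5) then produces the planned schedule. With $\kappa=1/\nu$, we obtain $N(J)=O(\varepsilon^{-1/(n+1)})$.

***Case 5: A smooth threshold with doubly logarithmic retuning.*** A retuning needs only a displacement of roughly the right size $\eta$. That size can be specified by the digits of $\ln(1/\eta)$, and there are only $O(\ln\ln(1/\eta))$ of them. We build a threshold that reads these digits.

Let $\phi(z)=\exp(-1/z)$ for $z>0$ and $\phi(z)=0$ otherwise. On $[0,1]$, define $F_1,\dots,F_7$ as

$$
z,\qquad \frac z2,\qquad \frac{z+1}2,\qquad 2z,\qquad 2z-1,\qquad z+\phi(z),\qquad z-\phi(z).
$$

For $z\in[0,1]$ and $1\le i\le7$, set

$$
\chi(z)=3,\qquad \chi(z+3^i)=2\cdot3^i,\qquad \chi(z-3^i)=3^i+F_i(z)-z. \tag{10}
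$$

These formulas prescribe smooth values, all at least 2, on disjoint compact intervals. Extend $\chi$ to a smooth function on $\mathbb R$ that is at least 1 and is constant outside a bounded set. Under the threshold $\chi$,

$$
z\to z+3\to z+9\to\dots\to z+3^i\to z-3^i\to F_i(z) \tag{11}
$$

is a path. So any $F_i$ can be applied to any $z\in[0,1]$ with at most nine triggers.

**Lemma 4.** For all sufficiently small $\eta$, every $z\in[1/4,3/4]$ can be moved in either direction, by a distance in $[\eta/3,\eta]$, along a path of length $O(\ln\ln(1/\eta))$.

*Proof.* Let $k,m$ be integers with $0\le m<2^k$. Apply $F_2$ or $F_3$ according to the $k$ binary digits of $m$, starting with the least significant. This sends $z$ to $(z+m)/2^k$. Next, $F_6$ or $F_7$ gives $(z'+m)/2^k$, where

$$
z'=z\pm2^k\exp\!\Big(-\frac{2^k}{m+z}\Big). \tag{12}
$$

If $z'\in[0,1]$, undoing the first $k$ maps with $F_4$ and $F_5$ keeps every intermediate value in $[0,1]$ and ends at $z'$. The total is $2k+1$ maps.

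Put $\Lambda=\ln(1/\eta)$, and let $k$ be the least integer with $2^k\ge16\Lambda^2$. For small $\eta$, the number $u=\Lambda+k\ln2$ is at most $2\Lambda$. Take $m=\lfloor2^k/u\rfloor-1$. Then $2^k/u-2\le m+z\le2^k/u$, so

$$
u\le\frac{2^k}{m+z}\le u+\frac{4u^2}{2^k}\le u+1 .
$$

Hence $\eta/3\le|z'-z|\le\eta$. In particular, $z'\in[0,1]$. ∎

Choose $\Gamma\ge64K/\nu$, write $z=1/2+g/\Gamma$, and define

$$\sigma_*(g)=\Gamma\,\chi(1/2+g/\Gamma).$$

This threshold is smooth, bounded and globally Lipschitz, and it depends only on $n$ and $K$. All nominal levels and retuning targets have $|g|\le8K$, which is well inside the range $z\in[1/4,3/4]$.

The path $z\to z+3\to z-3\to z$ provides a pulse of either sign, so $A=3$. A retuning covers a distance $O(W')$ with tolerance $W'$, so it needs boundedly many moves from Lemma 4. Taking $\kappa=\ln L$ gives $B=O(\ln L)$, and (9) becomes

$$N(J)=O\big(((\ln L)/\varepsilon)^{1/(n+1)}\big).$$

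### C. Stability and Optimality Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. For each rule in Cases 1–5 there are $r_0,T_{\max}>0$, independent of $\varepsilon$, such that the following holds for all small $\varepsilon$. If $x(0)\in X$ and $|E(0)|\le r_0$, the controller above keeps $x(t)\in X$ for all $t\ge0$ and gives $|e(t)|\le\varepsilon$ for $t\ge T_{\max}$. The input is bounded uniformly in $\varepsilon$, and the triggers do not accumulate. On each fixed compact interval $J\subset[T_{\max},\infty)$, the count $N(J)$ obeys the bound stated in the corresponding case.

*Proof.* Conditions (7) hold in every cycle by induction. Lemma 3 then gives the state constraints, and gives $|e|\le C_0W_\varepsilon\tau_\varepsilon^n=\varepsilon$ after $T_{\max}$. All paths stay in a bounded set independent of $\varepsilon$. Each cycle has finitely many triggers and lasts at least $\tau_\varepsilon$. The counts were obtained in Section III-B. ∎

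The next theorem places no restriction on the initial state, the input amplitude or the information available to the controller.

**Theorem 2.** Let Assumption 1 hold, and let $g^*$ be nonconstant on a compact interval $J$. Fix a triggering rule. There is $c>0$ such that, for all small $\varepsilon$, every law that keeps $x\in X$ and $|e|\le\varepsilon$ on $J$ satisfies the following bounds.

(i) For any rule, $N(J)\ge c\,\varepsilon^{-1/(n+1)}$.

(ii) For a piecewise Lipschitz threshold,

$$N(J)\ge c\,\big((\ln L)/\varepsilon\big)^{1/(n+1)}$$

whenever $\varepsilon=2^{-j}$ with $j\notin\mathcal E$. The set $\mathcal E\subset\mathbb N$ does not depend on the law, and it has $O(\sqrt M)$ elements below $M$.

(iii) For a piecewise affine threshold with rational slopes and intercepts, $N(J)\ge c\,(L/\varepsilon)^{1/(n+1)}$.

(iv) Under Assumption 2, $N(J)\ge c\,L\,\varepsilon^{-1/(n+1)}$ for the relative threshold. The same holds for the switched threshold if $\min_J|g^*|<G$.

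(v) For the fixed threshold, $N(J)\ge c\,\varepsilon^{-1/n}$.

*Proof.* Choose a compact interval $I\subset J$ of positive length on which $|\dot g^*|\ge c_1>0$. In the switched case of (iv), choose it so that also $|g^*|<G$ on $I$. This is possible because the range of $g^*$ on $J$ is a nondegenerate interval meeting $(-G,G)$. Part (i) follows from the bound on hold lengths in Lemma 1.

**Step 1: Pairs of accurate levels.** Suppose that the triggers divide $I$ into at most $P$ holds. Those shorter than $|I|/(8P)$ have total length at most $|I|/8$. On the others, Lemma 1 gives

$$
|g-g^*|\le\omega:=C_2\,\varepsilon P^n. \tag{13}
$$

For $0<\ell\le|I|/8$, let $D_\ell$ be the set of $t$ such that

- $t$ and $t+\ell$ lie in $I$ and satisfy (13), and
- $(t,t+\ell]$ contains at most $8P\ell/|I|$ triggers.

The number of triggers in $(t,t+\ell]$, integrated over those $t$ with $t,t+\ell\in I$, is at most $P\ell$. By Markov's inequality, the second requirement excludes measure at most $|I|/8$. The first excludes at most $\ell+|I|/4$. Therefore

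$$
|D_\ell|\ge|I|/2. \tag{14}
$$

**Step 2: Many levels admit a short path with a small displacement.** Extend each piece of $g\pm\sigma(g)$ to a Lipschitz map of $\mathbb R$, using the affine extension for affine pieces. Call a nonempty composition of these finitely many maps a *word*. Choose $Q\ge2$ so that, for every $k\ge1$, there are at most $Q^k$ words $f$ of length at most $k$, and each $f-\mathrm{id}$ is $Q^k$-Lipschitz. In the rational affine case, enlarge $Q$ so that the coefficients of these words have denominators at most $Q^k$.

Suppose that $\omega\le\min\{1,c_1|I|/24\}$, and take $\ell=3\omega/c_1$. For $t\in D_\ell$, (13) gives

$$\omega\le|g(t+\ell)-g(t)|\le C_3\omega,\qquad C_3=2+3K/c_1.$$

By (14), a maximal $\ell$-separated subset of $D_\ell$ has at least $|I|/(4\ell)$ points. The levels at these points differ pairwise by at least $c_1\ell-2\omega=\omega$. We have proved:

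> **(★)** There are at least $c/\omega$ levels $v\in[-K-1,K+1]$, pairwise at least $\omega$ apart, each of which admits a word $f$ of length at most $k:=C_4\varepsilon P^{n+1}$ with $\omega\le|f(v)-v|\le C_3\omega$.

**Step 3: Proof of (ii).** The idea is that few words cannot produce displacements at many different scales.

Let $M$ be large. For $M\le j<2M$, put

$$\varepsilon_j=2^{-j},\qquad P_j=\big(\gamma(\ln M)/\varepsilon_j\big)^{1/(n+1)},\qquad \gamma=\frac1{4C_4\ln Q}.$$

Then $k=C_4\gamma\ln M$ is the same for all these $j$, and $Q^{2k}=\sqrt M$. The numbers $\omega_j=C_2\varepsilon_jP_j^n$ are small, and they form a geometric sequence with ratio $2^{-1/(n+1)}$.

Let $Z_j$ be the set of $v\in[-K-2,K+2]$ for which some word $f$ of length at most $k$ satisfies

$$\omega_j/2\le|f(v)-v|\le2C_3\omega_j.$$

For given $v$ and $f$, this holds for only boundedly many $j$. Hence

$$
\sum_{M\le j<2M}|Z_j|\le CQ^k. \tag{15}
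$$

Call $j$ exceptional if some law achieves accuracy $\varepsilon_j$ with at most $P_j$ holds in $I$. For such $j$, the Lipschitz bound shows that $Z_j$ contains the interval of radius $\omega_j/(2Q^k)$ around each level in (★). These intervals are disjoint, so $|Z_j|\ge cQ^{-k}$.

By (15), at most $CQ^{2k}=C\sqrt M$ indices in $[M,2M)$ are exceptional. For all the others, $N(J)+1>P_j$, and $\ln M$ is comparable to $\ln\ln(1/\varepsilon_j)$. Letting $M$ run through the powers of two proves (ii).

**Step 4: Proof of (iii).** Suppose that $P=(\gamma L/\varepsilon)^{1/(n+1)}$ holds suffice. Then $k=C_4\gamma L$, and for a small constant $\gamma$ we have $\omega Q^{2k}\to0$ as $\varepsilon\to0$.

Consider a word $f(v)=\alpha v+\beta$ of length at most $k$. If $\alpha=1$, then $\beta=0$ or $|\beta|\ge Q^{-k}>C_3\omega$, so $f$ serves no level in (★). If $\alpha\ne1$, then $|\alpha-1|\ge Q^{-k}$. The levels served by $f$ then lie in an interval of length $2C_3\omega Q^k$, so there are at most $CQ^k$ of them. Summing over words gives $c/\omega\le CQ^{2k}$, a contradiction.

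**Step 5: Proof of (iv).** Put $\tau_*=\varepsilon^{1/(n+1)}$, and suppose that $P=\gamma L/\tau_*$ holds suffice. Apply Step 1 with $\ell=2C_1\tau_*$, which exceeds the length of every hold in $I$. For each $t\in D_\ell$, a word $f$ of length between 1 and $k=C\gamma L$ maps $g(t)$ to $g(t+\ell)$. Moreover,

$$|f(g(t))-g(t)|\le\eta:=2\omega+K\ell=O(\tau_*L^n).$$

The first step of this word uses the relative threshold. By (6), its slope $\alpha$ differs from 1, so $|\alpha-1|\ge Q^{-k}$. Thus $g^*(t)$ lies within $2\eta Q^k$ of the unique fixed point of $f$.

There are at most $Q^k$ such fixed points, and $|\dot g^*|\ge c_1$ on $I$. Hence $|D_\ell|\le C\eta Q^{2k}$. For small $\gamma$ this tends to zero, contradicting (14).

**Step 6: Proof of (v).** Suppose that $P=\gamma\varepsilon^{-1/n}$ holds suffice. Then $\omega=C_2\gamma^n$. For small $\gamma$, (★) gives a nonzero displacement of modulus less than $\vartheta$. But every displacement lies in $\vartheta\mathbb Z$. ∎

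The proof of (ii) uses only the fact that each level is the image of the previous one under one of finitely many Lipschitz maps. It therefore also covers asymmetric thresholds and any logic that switches among finitely many piecewise Lipschitz thresholds.

## IV. Illustrative Example

Take $\dot x_1=x_2$ and $\dot x_2=g-100$, with $X=(-1,2)\times(-8,9)$ and $x_r=0.5\sin t$. Use the switched parameters of [1]: $\theta=0.1$, $\vartheta_1=2$, $\vartheta=4$ and $G=80$. Assumption 2 holds because $G_0<7.2$ and $\theta G+\vartheta_1=10$. The ideal input $g^*=100-0.5\sin t$ stays above $G$.

The level 100 shows how the three thresholds differ.

- The fixed threshold completes a pulse in two triggers, $100\to104\to100$, but it can never leave $100+4\mathbb Z$.
- The relative threshold can approach any level, but the same two triggers give $100\to112\to98.8$. It must pay for an accurate return after each pulse.
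- The switched threshold has the exact return. It visits its relative region only to retune.

The optimal orders for the fixed, relative, switched and self-triggered strategies are, respectively,

$$\varepsilon^{-1/2},\qquad L\,\varepsilon^{-1/3},\qquad L^{1/3}\varepsilon^{-1/3},\qquad \varepsilon^{-1/3}.$$

In the simulation of [1], the fixed threshold used the fewest triggers and the self-triggered rule the most. At equal and sufficiently small accuracy, with optimized laws, these two exchange places. This does not contradict that simulation, which uses particular laws, unequal accuracies and a plant outside Assumption 1.

The threshold $\sigma_*$ needs only $O((\ln L)^{1/3}\varepsilon^{-1/3})$ triggers. Formula (12) shows how quickly its resolution improves. At $z=1/2$, the choice $k=m=10$ uses 21 maps and gives a displacement of about $5\times10^{-40}$. The choice $k=20$, $m=1000$ uses 41 maps and gives about $7\times10^{-450}$.

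## V. Conclusion

For continuous laws and thresholds independent of the accuracy, the best piecewise Lipschitz threshold costs a factor $(\ln\ln(1/\varepsilon))^{1/(n+1)}$ more than unrestricted updates, outside a sparse set of dyadic accuracies. A smooth threshold attains this factor. Under Assumptions 1 and 2, it improves on each of the three threshold strategies of [1] by an unbounded factor.

The results are asymptotic, and the constants are not optimized. The matching controllers start near the reference, use exact samples and levels, and send bursts of triggers whose spacing shrinks with $\varepsilon$. The optimal counts under measurement noise or a prescribed minimum spacing are not determined here.

## Appendix

### A. Proof of Lemma 1

It suffices to treat $\ell$ below a small constant $\ell_0\le1$. A longer interval is covered by subintervals of length $\ell_0$, and $\ell\le|I|$.

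Let $m=\sup_H|v-g^*|$ and $M=\sup_H|e^{(n)}|$. Since $|\dot g^*|\ge c_1$, we have $m\ge c_1\ell/2$. Taylor's formula and the equivalence of norms on polynomials of degree less than $n$ give

$$|e^{(i)}|\le C(\varepsilon\ell^{-i}+M\ell^{n-i}),\qquad 0\le i<n.$$

Thus $\sup_H|E|\le C\ell(\varepsilon\ell^{-n}+M)$. By (2) and (3), $M\le Km+K\sup_H|E|$. For small $\ell_0$, it follows that

$$\sup_H|E|\le C\ell(\varepsilon\ell^{-n}+m).$$

Next to one endpoint of $H$ there is a subinterval of length $c_1\ell/(4K)$ on which $|v-g^*|\ge m/2$. The mean value theorem for $n$th differences gives a point in it where $|e^{(n)}|\le C\varepsilon\ell^{-n}$. At that point, (2) yields

$$\frac m{2K}\le C\varepsilon\ell^{-n}+C\ell(\varepsilon\ell^{-n}+m).$$

For small $\ell_0$, this gives $m\le C\varepsilon\ell^{-n}$. Combining it with $m\ge c_1\ell/2$ bounds $\ell$. ∎

### B. Proof of Lemma 2

We pull the target interval backward until it is too long to miss. Write $a=\vartheta_1$ and $f_\pm(g)=g\pm(\theta|g|+a)$. Both maps are increasing homeomorphisms. For the relative threshold, put $G=\infty$.

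**Step 1: Reduction to the relative region.** By symmetry, let $v\ge0$. The interval $[v,v+\eta]$ contains a closed interval of length at least $c\eta$ lying either in $[0,G)$ or in some $[G+i\vartheta,G+(i+1)\vartheta)$ with $i\ge0$. In the second case, pull it back by $i$ fixed steps and then by $f_+$. This is allowed because Assumption 2 gives $[G,G+\vartheta)\subset f_+([0,G))$. It now suffices to reach a closed interval in $[0,G)$ of length at least $c\eta$.

**Step 2: Expansion.** Measure intervals by $d\mathfrak m=\theta\,dg/(\theta|g|+a)$. For $g\ge0$, let

$$\zeta(g)=\ln(1+\theta g/a),\qquad \lambda_+=\ln(1+\theta),\qquad\lambda_-=-\ln(1-\theta).$$

On $[0,\infty)$, the map $f_+$ adds $\lambda_+$ to $\zeta$, and $f_-^{-1}$ adds $\lambda_-$. The derivative of $f_+^{-1}$ with respect to $\mathfrak m$ equals 1 outside $[0,a]$. For $0<g<a$, it equals

$$\frac{a+\theta g}{a-\theta g}\ge\exp\zeta(g)\ge1+\zeta(g).$$

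A *crossing* of a compact interval $H\subset[0,\infty)$ applies $f_+^{-1}$ until the image $H'$ first lies in $(-\infty,0]$. Each positive point passes through $(0,a]$ exactly once, so

$$\mathfrak m(H')\ge\int_H\big(1+(\zeta\bmod\lambda_+)\big)\,d\mathfrak m .$$

By (6), $\delta:=\operatorname{dist}(\lambda_-,\lambda_+\mathbb Z)>0$. For every $\zeta$, at least one of $\zeta\bmod\lambda_+$ and $(\zeta+\lambda_-)\bmod\lambda_+$ is at least $\delta$. Add the inequalities for $H$ and $f_-^{-1}(H)$. One of these two crossings then produces measure at least $(1+\delta/2)\mathfrak m(H)$. The mirrored statement holds on the negative half-line.

**Step 3: Iteration.** First perform one crossing of the interval from Step 1. Then repeat the expanding choice of Step 2, alternating sides. Stop as soon as the measure is at least $\lambda_+$, and keep the part of measure $\lambda_+$ nearest to zero. This takes $O(\ln(1/\eta))$ crossings.

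After a crossing, the endpoint nearest to zero has modulus at most $a/(1-\theta)$, where $\zeta=\lambda_-$. So after the first crossing, all retained intervals and their optional outward preimages satisfy $\zeta(|g|)\le2\lambda_-+\lambda_+$. This is equivalent to $|g|\le G_0$. Each crossing therefore has boundedly many steps.

The forward path from any point of the final interval is monotone during each crossing. It thus stays in $(-G,G)$ until it reaches the interval from Step 1, and it is valid for the switched threshold too.

**Step 4: Entry.** Assumption 2 implies $\vartheta<G$. Starting from $u$, boundedly many steps toward zero reach whichever of $[0,a]$ and $[-a,0]$ lies on the side of the final interval. There $\zeta(|g|)\le\lambda_+$. Each outward step adds $\lambda_+$ to $\zeta(|g|)$, and the final interval has measure $\lambda_+$. Hence boundedly many outward steps enter it. ∎

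### C. Proof of Lemma 3

Let

$$Y=\frac{e}{W\tau^n},\qquad \mathbf Y=(Y,\dots,Y^{(n-1)}),\qquad \beta=\varsigma\, b(x^*(t_c)),\qquad \mu=\frac{\varsigma(g^*(t_c)-v)}{W},$$

with derivatives taken in $s$. By (7), $|\mathbf Y(0)|\le1$ and $1\le\mu\le7$. The constants below are independent of $\nu$, $W$, $\tau$ and the paths.

**Step 1: Comparison with an impulsive model.** Fix a scaled horizon and finitely many separated pulses, with starting times $s_j$ and bounded areas $p_j$. Each pulse occupies an interval of length $O(\nu)$ and has $\int U\,ds=p_j+O(\nu)$. Outside pulses and paths, $|U|\le\nu$. In particular, $\int|U|\,ds$ is bounded.

For $\tau\le1$ we have $|E|\le W\tau|\mathbf Y|$. Equations (2) and (3) then give

$$Y^{(n)}=\varsigma b(x)\big(U-\mu+O(\nu)\big)+O(\tau|\mathbf Y|).$$

Gronwall's inequality gives $|\mathbf Y|\le C_0$ as long as $x\in X$. For small $\nu$, this implies $|x-x^*|\le KC_0\nu W_0^2<1/(2K)$, so $x$ cannot leave $X$. It also gives $\varsigma b(x)=\beta+O(\nu)$.

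Integrating, we find that outside the pulse intervals $\mathbf Y$ is within $O(\nu)$ of the solution, with the same initial value, of

$$
Y^{(n)}=\beta\Big(-\mu+\sum_jp_j\delta_{s_j}\Big), \tag{16}
$$

where $\delta_{s_j}$ is a unit impulse. An extra path at the end contributes only $O(\nu)$.

**Step 2: Identification.** Apply a pulse of area 1 at $s=1$. Sample $Y$ at $n+1$ fixed points in $(0,1)$ and at $n+1$ fixed points in $(2,3)$. Let $\Pi_0$ and $\Pi_1$ be the two interpolating polynomials of degree at most $n$. For the model (16),

$$\beta=(\Pi_1-\Pi_0)^{(n-1)}(1),\qquad \mu=-\Pi_0^{(n)}/\beta,\qquad Y^{(i)}(3)=\Pi_1^{(i)}(3).$$

Since $|\beta|\ge1/K$, the same formulas applied to the true samples estimate $\beta$, $\mu$ and $\mathbf Y(3)$ with error $O(\nu)$. If $\hat\mu$ is the estimate of $\mu$, then $\hat g=v+\varsigma W\hat\mu$ is within $O(\nu W)$ of $g^*$ throughout the cycle.

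**Step 3: Correction.** Let $s_1,\dots,s_n$ be the Gauss–Legendre nodes of $[3,3+S]$, and let $q_1,\dots,q_n$ be their Lagrange polynomials. Then $\int q_j\,ds=Sw_j$, where the weights $w_j>0$ depend only on $n$. Define

$$\mathcal B_j(s)=\sum_{i=0}^{n-1}(-1)^iq_j^{(i)}(s)\,Y^{(n-1-i)}(s).$$

For (16), integration by parts gives

$$\mathcal B_j(3+S)-\mathcal B_j(3)=\beta(p_j-\mu Sw_j).$$

The $q_j$ span the polynomials of degree less than $n$. Therefore the areas

$$p_j=\mu Sw_j-\mathcal B_j(3)/\beta$$

bring the model to $\mathbf Y(3+S)=0$.

The numbers $\mathcal B_j(3)$ are bounded uniformly in $S\ge1$, and $\mu\ge1$. Fix $S$ so large that all these areas are at least 2. The controller computes them from the estimates of Step 2. For small $\nu$, the computed areas are positive, bounded and correct to within $O(\nu)$.

Step 1 now gives $|\mathbf Y|\le C_0$ on the whole cycle and $|\mathbf Y(3+S)|=O(\nu)$. Choosing $\nu_0$ small enough proves all three claims. ∎
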